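# Sperner-Type Bounds for Answer Sets in Consistency Restoring Prolog

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the number of answer sets of a CR-Prolog (Consistency Restoring Prolog) program can exceed Sperner's bound for antichains, which has order $2^n/\sqrt n$. We consider finite ground programs of unrestricted size, with cardinality-minimal abductive supports, whose answer sets are subsets of $n$ given atoms. The maximum number of answer sets is $\Theta(2^n/\sqrt{\log n})$ for acyclic programs, $(1-\Theta(\sqrt{\log n/n}))\,2^n$ for head-cycle-free programs, and at least $2^n-2^{o(n)}$ for arbitrary programs. For the first two classes, we also characterize exactly the families of answer sets that occur.

**Keywords:** logic programming, answer set, dependency graph, antichain, representable family

## 1 Introduction

A program in A-Prolog (Answer Set Prolog) specifies a family of possible belief sets, called its answer sets (Gelfond and Lifschitz 1991). This family is always an antichain: no member properly contains another. The property reflects the rationality principle, under which an agent adopts only the beliefs that its rules require (Gelfond and Kahl 2014).

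Conversely, every finite antichain of finite sets of atoms is the family of answer sets of a program without disjunction or positive premises (Cholewiński and Truszczyński 1999, Theorem 2.4). So neither recursion nor disjunction lets A-Prolog represent more families. By Sperner (1928), the largest such family over $n$ atoms has $\binom{n}{\lfloor n/2\rfloor}$ members.

CR-Prolog adds cr-rules, which an agent applies as a last resort to avoid contradiction (Balduccini and Gelfond 2003). Its answer sets can form chains. Phan (2018, Theorem 3.3.12) proved that chains cannot occur under two conditions together: the dependency graph is acyclic, and it has no directed path between heads of cr-rules (cr-independence).

This leaves open what remains of the antichain property once cr-independence fails. Which families of answer sets become possible, and how large can they be? We show that the answer depends on the cycles in the dependency graph. The following table gives the largest fraction of the $2^n$ subsets of $n$ atoms that can be the answer sets of one program.

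| Class of programs | Largest fraction |
|---|---|
| acyclic and cr-independent (known) | $\Theta(1/\sqrt n)$ |
| acyclic | $\Theta(1/\sqrt{\log n})$ |
| head-cycle-free | $1-\Theta(\sqrt{\log n/n})$ |
| arbitrary | at least $1-2^{-n+o(n)}$ |

The last three rows are our main result (Theorem 3.5.1). They concern finite ground programs with cardinality-minimal abductive supports and no preferences. No atom of an answer set is hidden, and the number of rules is unrestricted.

The second row is the central one. Acyclicity alone forces the fraction of answer sets to tend to zero, but only at a logarithmic rate. Without acyclicity, almost every subset can be an answer set. In particular, the four classes represent strictly increasing collections of families, unlike in A-Prolog. We characterize these collections for acyclic programs (Theorem 3.2.2) and head-cycle-free programs (Theorem 3.3.2). For arbitrary programs, fixed $\delta>0$ and large $n$, we show that every family of sets with at least $\delta n$ atoms each is representable (Theorem 3.4.2).

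Besides Phan's paper, the closest work is that of Cholewiński and Truszczyński (1999), who introduced extremal problems for stable models. Marek et al. (1997) studied representability in default logic. We know of no earlier results of either kind for CR-Prolog. Our constructions borrow ideas from Talagrand (1996), Cooper et al. (2002), Eiter et al. (2005), Alon (2008) and Ellis (2011), which we identify where they are used. Section 2 fixes terminology and lists the known facts we need, and Section 3 contains the proofs.

## 2 Preliminaries

We use the language as presented by Phan (2018). All programs are finite and ground. Abductive supports are minimal wrt (with respect to) cardinality, as in the solver SPARC (Balai et al. 2013).

### 2.1 Syntax

A **literal** is an atom or its classical negation. A **regular rule** is written
$$\operatorname{or}(H)\leftarrow B^+,\ \operatorname{not} B^-,$$
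where $H\ne\emptyset$, $B^+$ and $B^-$ are finite sets of literals. They are the **head**, **positive body** and **negative body**. The head is read as a disjunction, and $\operatorname{not}$ applies to each member of $B^-$. A **cr-rule** is written $l\stackrel{+}{\leftarrow}B^+,\operatorname{not}B^-$, with a single literal $l$ as head.

A **CR-Prolog program** $\Pi$ consists of a set $\Pi^{reg}$ of regular rules and a set $\Pi^{cr}$ of cr-rules. It is an **A-Prolog program** if $\Pi^{cr}=\emptyset$. For $R\subseteq\Pi^{cr}$, let $\alpha(R)$ be the same rules with ordinary arrows, and put $\Pi_R=\Pi^{reg}\cup\alpha(R)$.

The **dependency graph** of $\Pi$ has an edge from each literal in the positive body of a rule to each literal in its head. Both kinds of rules contribute edges. We call $\Pi$:

- **acyclic** if this graph has no directed cycle;
- **head-cycle-free** if no two distinct literals in the head of one rule are reachable from each other;
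- **nondisjunctive** if every head has one literal.

### 2.2 Semantics

A **context** is a set of literals without a complementary pair. A regular rule **fires** wrt a context $S$ if $B^+\subseteq S$ and $B^-\cap S=\emptyset$. The context **violates** the rule if the rule fires and $H\cap S=\emptyset$; otherwise it **satisfies** the rule. The rule **supports** $l$ wrt $S$ if it fires and $H\cap S=\{l\}$.

The **reduct** of an A-Prolog program wrt $S$ keeps the rules with $B^-\cap S=\emptyset$ and erases their negative bodies. We call $S$ an **answer set** of the program if $S$ satisfies this reduct and no proper subset of $S$ does.

For a CR-Prolog program $\Pi$, the **cost** of $S$ is the least $|R|$ such that $S$ is an answer set of $\Pi_R$. It is infinite if no such $R\subseteq\Pi^{cr}$ exists. The **answer sets** of $\Pi$ are the contexts of minimum finite cost. A set $R$ attaining this cost is an **abductive support**.

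**Convention 2.2.1 (Families).** Throughout, $L$ is a set of $n$ atoms and $\mathcal F\subseteq2^L$. A program **represents** $\mathcal F$ if its answer sets are exactly the members of $\mathcal F$. It may mention literals outside $L$, which then belong to no answer set. The **density** of a family of subsets of a set $B$ is its size divided by $2^{|B|}$. Random subsets are uniform unless stated otherwise.

### 2.3 Known Facts

**Remark 2.3.1 (Answer Sets & Support).** Let $\Pi$ be an A-Prolog program and $S$ a context satisfying it. The following facts are due to Ben-Eliyahu and Dechter (1994, Theorems 2.7 and 2.3); see also Phan (2018, Note 3.3.2).

1. If $\Pi$ is acyclic, then $S$ is an answer set iff every literal of $S$ is supported wrt $S$.
2. If $\Pi$ is head-cycle-free, then $S$ is an answer set iff $S$ can be listed so that each literal is supported wrt $S$ by a rule whose positive body contains only earlier literals.

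**Remark 2.3.2 (Probability Estimates).** We use three standard facts.

1. A binomial variable with integer mean is at least its mean with probability at least $1/2$ (Kaas and Buhrman 1980).
2. For fixed $c>0$ and random $S\subseteq L$, we have $\Pr[\,|S|<n/2-c\sqrt{n\ln n}\,]=n^{-2c^2+o(1)}$ (Feller 1968, Chapter VII).
3. Let $N$ be a function of independent variables, and suppose that changing the $i$th variable changes $N$ by at most $c_i$. Then $\Pr[\,|N-\mathbb EN|\ge t\,]\le2\exp(-2t^2/\sum_i c_i^2)$ (McDiarmid 1989).

## 3 Results

### 3.1 Equal Costs

To represent a family, it is enough to give all its members the same cost.

**Lemma 3.1.1 (Excluding Unwanted Contexts).** Let $\Pi$ be a program all of whose literals lie in $L$. Suppose all members of $\mathcal F$ have the same finite cost in $\Pi$. Then some program $\Pi'$ represents $\mathcal F$. If $\Pi$ is acyclic or nondisjunctive, so is $\Pi'$.

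*Proof.* Take a new atom $\mathit{out}$. For each $T\in2^L\setminus\mathcal F$, add the rule
$$\mathit{out}\leftarrow T,\ \operatorname{not}(L\setminus T),\ \operatorname{not}\mathit{out}.$$
This creates no cycle and no disjunction. Consider a context $S\subseteq L\cup\{\mathit{out}\}$.

1. If $\mathit{out}\in S$, no new rule survives in the reduct wrt $S$. The reduct then does not mention $\mathit{out}$, so $S$ has infinite cost.
2. If $S\in2^L\setminus\mathcal F$, then $S$ violates its own new rule and has infinite cost.
3. If $S\in\mathcal F$, the surviving new rules have $T\supsetneq S$. Every subset of $S$ satisfies them, so the cost of $S$ is unchanged. ∎

### 3.2 Acyclic Programs

Given a linear order on $L$, write $S_{<x}=\{y\in S:y<x\}$.

**Definition 3.2.1 (Derivation Scheme).** A **derivation scheme** for $\mathcal F$ consists of a linear order on $L$, an integer $k$, and a set $D(S)\subseteq S$ of **derived atoms** for each $S\in\mathcal F$, such that:

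- **(A1)** $|S|-|D(S)|=k$ for all $S\in\mathcal F$;
- **(A2)** if $T\subseteq S$ are members of $\mathcal F$, $x\in D(S)$ and $T_{<x}=S_{<x}$, then $x\in D(T)$.

**Theorem 3.2.2 (Families of Acyclic Programs).** An acyclic program represents $\mathcal F$ iff $\mathcal F$ has a derivation scheme.

*Proof.* Suppose an acyclic program $\Pi$ represents $\mathcal F$, which we may assume is nonempty. Order $L$ by a topological order of the dependency graph. Let $k$ be the size of the abductive supports, and let $D(S)$ contain the atoms supported wrt $S$ by a regular rule.

1. Let $R$ be an abductive support for $S$. By Remark 2.3.1(1), each atom of $S\setminus D(S)$ is supported by the application of a rule in $R$. Pick one such rule per atom, forming $R'\subseteq R$. By the same remark, $S$ is an answer set of $\Pi_{R'}$. So $R'=R$, which gives (A1).
2. Take $T,S,x$ as in (A2), and a regular rule supporting $x$ wrt $S$. Its positive body lies in $S_{<x}=T_{<x}$, and its negative body avoids $T$. So it fires wrt $T$, and $T$ meets its head. As $T\subseteq S$, this intersection is $\{x\}$. Hence $x\in D(T)$.

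Conversely, given a scheme, form the acyclic program
$$x\stackrel{+}{\leftarrow}\quad(x\in L),\qquad\qquad x\leftarrow S_{<x},\ \operatorname{not}(L\setminus S)\quad(S\in\mathcal F,\ x\in D(S)).$$
Let $T\in\mathcal F$. The rule for $(S,x)$ fires wrt $T$ iff $T\subseteq S$ and $T_{<x}=S_{<x}$, and in that case $x\in D(T)$. So $T$ satisfies the regular rules, and they support exactly the atoms of $D(T)$. By Remark 2.3.1(1), the cost of $T$ is $k$. Now apply Lemma 3.1.1. ∎

We next bound the density of a family $\mathcal F$ with a fixed derivation scheme. For each $m$, a member has either many or few derived atoms among the last $m$ atoms, compared with $\sqrt m$. We will see that both cases use up part of a bounded budget, and that there are about $\log n$ separate scales $m$ to pay for.

For an initial segment $I$ of $L$ and $P\subseteq I$, define the upward closed family
$$\mathcal U_I(P)=\{Y\subseteq L\setminus I:\ P\cup Y'\in\mathcal F\text{ for some }Y'\subseteq Y\},$$
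and let $u_I(P)$ be its density in $2^{L\setminus I}$.

Let $B$ be an interval of $L$, with $I$ the atoms before it and $J$ the atoms after it. Split a random $S\subseteq L$ as $P\cup Z\cup Y$ along $I,B,J$, and put
$$g_P(Z)=\Pr_Y[\,Z\cup Y\in\mathcal U_I(P)\,],\qquad v(B)=\mathbb E_P\operatorname{Var}_Z\,g_P(Z).$$

**Lemma 3.2.3 (Variance Budget).** For any collection of pairwise disjoint intervals $B$, we have $\sum_B v(B)\le1$.

*Proof.* Since $v\ge0$, we may assume that the intervals partition $L$. Define $\Psi(I)=\mathbb E_P(1-u_I(P))^2\in[0,1]$. The definitions give
$$\mathbb E_Z\,g_P(Z)=u_I(P)\qquad\text{and}\qquad u_{I\cup B}(P\cup Z)\le g_P(Z)\le1.$$
Therefore
$$\Psi(I\cup B)\ \ge\ \mathbb E_{P,Z}(1-g_P(Z))^2\ =\ \Psi(I)+v(B).$$
Summing these inequalities over the intervals proves the claim. ∎

**Lemma 3.2.4 (Frequency of Derived Atoms).** Let $a_x=\Pr[S\in\mathcal F\text{ and }x\in D(S)]$. Then $\sum_{x\in L}a_x^2\le1$.

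*Proof.* Take $B=\{x\}$. Suppose $S=P\cup\{x\}\cup Y\in\mathcal F$ and $x\in D(S)$. Then $\{x\}\cup Y\in\mathcal U_I(P)$. Also $Y\notin\mathcal U_I(P)$, because a member $P\cup Y'$ with $Y'\subseteq Y$ would contradict (A2). Since $\mathcal U_I(P)$ is upward closed,
$$a_x\le\mathbb E_P\frac{g_P(\{x\})-g_P(\emptyset)}2=\mathbb E_P\sqrt{\operatorname{Var}_Z g_P(Z)}\le\sqrt{v(\{x\})}.$$
Apply Lemma 3.2.3 to the singletons. ∎

**Lemma 3.2.5 (Few Derived Atoms in a Final Segment).** Let $B$ be an interval of $4^i$ atoms, where $i\ge2$, and let $J$ be the atoms after it. Then
$$\Pr\big[S\in\mathcal F\text{ and }|D(S)\cap(B\cup J)|<2^{i-2}\big]\le3\sqrt{v(B)}+4^{1-i}.$$

*Proof.* Let $p$ be the probability on the left. Obtain $Z'$ from $Z$ by deleting each element independently with probability $q=2^{-i}$.

1. Suppose $S$ is in the event on the left. Let $T\in\mathcal F$ satisfy $T\subseteq S$ and $T\cap I=P$. By (A2), $D(S)\cap I\subseteq D(T)$. By (A1),
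$$|S|-|T|=|D(S)|-|D(T)|<2^{i-2}.$$
So if at least $2^{i-2}$ elements are deleted, then $Z\cup Y\in\mathcal U_I(P)$ but $Z'\cup Y\notin\mathcal U_I(P)$.
2. Given any $S$ with $|Z|\ge4^{i-1}$, at least $2^{i-2}$ elements are deleted with probability at least $1/2$, by Remark 2.3.2(1). Chebyshev's inequality gives $\Pr[|Z|<4^{i-1}]\le4^{1-i}$. Using upward closure, we get
$$\tfrac12(p-4^{1-i})\le\mathbb E\,g_P(Z)-\mathbb E\,g_P(Z').$$
3. The set $Z'$ contains each atom of $B$ independently with probability $(1-q)/2$. Let $\varphi$ be the ratio of its distribution to the uniform one. Under the uniform distribution, $\varphi$ has mean $1$ and variance $(1+q^2)^{4^i}-1<e-1$. For each $P$, the Cauchy–Schwarz inequality gives
$$\mathbb E\,g_P(Z)-\mathbb E\,g_P(Z')=-\operatorname{Cov}(g_P,\varphi)\le\tfrac32\sqrt{\operatorname{Var}_Z g_P(Z)}.$$
The average of the right side over $P$ is at most $\frac32\sqrt{v(B)}$. ∎

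**Proposition 3.2.6 (Acyclic Upper Bound).** A family with a derivation scheme has density $O(1/\sqrt{\log n})$.

*Proof.* Let $\rho$ be the density, and assume $n\ge16$. Working backward from the end of $L$, cut off consecutive intervals $B_2,B_3,\dots,B_{r+1}$ with $|B_i|=4^i$. Take $r$ as large as possible, so $r=\log_4n-O(1)$.

Put $A_h=(\sum_{x\in B_h}a_x^2)^{1/2}$. Then $\sum_{x\in B_h}a_x\le2^hA_h$. Split $\mathcal F$ according to whether $|D(S)\cap(B_2\cup\dots\cup B_i)|\ge2^{i-2}$. Markov's inequality bounds one part, and Lemma 3.2.5 bounds the other:
$$\rho\le2^{2-i}\sum_{h=2}^{i}2^hA_h+3\sqrt{v(B_i)}+4^{1-i}.$$
Sum over the $r$ values of $i$. By Lemmas 3.2.3 and 3.2.4 and the Cauchy–Schwarz inequality,
$$r\rho\le8\sum_hA_h+3\sum_i\sqrt{v(B_i)}+\tfrac13\le12\sqrt r.\qquad∎$$

To match this bound, we need a supply of derived atoms at every scale. The next lemma provides a monotone integer function with bounded second moment whose value drops whenever a large designated subset changes. Its random sets of size $\sqrt{|B|}$ are in the spirit of Talagrand (1996).

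**Lemma 3.2.7 (Monotone Function Guarding a Core).** There is an absolute constant $C$ with the following property. Let $w\ge8$ be an integer and $|B|=w^2$. Then there are a family $\mathcal G\subseteq2^B$ of density at least $1-16/w^2$, a function $f:\mathcal G\to\mathbb Z$, and a $w$-element **core** $K(Z)\subseteq Z$ for each $Z\in\mathcal G$, such that:

- **(i)** if $Z'\subseteq Z$ are in $\mathcal G$, then $f(Z')\le f(Z)$, and equality implies $K(Z')=K(Z)$;
- **(ii)** the average of $f^2$ over $\mathcal G$ is at most $C$.

*Proof.* Write $|Z|=w^2/2+\zeta w/2$, and let $\mathcal G$ contain the sets with $|\zeta|\le w/4$. For random $Z\subseteq B$, the variable $\zeta$ has mean $0$ and variance $1$. So $\mathcal G$ has the stated density, which is at least $3/4$. Each of its members has at least $w$ elements.

Let $W_1,W_2,\dots$ be independent uniform $w$-element subsets of $B$. Almost surely, every $w$-element subset occurs. For $Z\in\mathcal G$, let $K(Z)$ be the first $W_t$ contained in $Z$. For $j\ge1$, let $V_j(Z)$ count the indices $t\le j2^w$ with $W_t\subseteq Z$. Define
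$$f(Z)=\max\{V_j(Z)-j^2:\ j\ge1,\ V_j(Z)\ge1\}.$$
The maximum exists because $V_j(Z)\le j2^w$.

1. If $Z'\subseteq Z$, then $V_j(Z')\le V_j(Z)$ for all $j$, so $f(Z')\le f(Z)$. If also $K(Z')\ne K(Z)$, then $K(Z)\not\subseteq Z'$. In that case $V_j(Z')\le V_j(Z)-1$ whenever $V_j(Z')\ge1$, so $f(Z')<f(Z)$. This proves (i).
2. Fix $Z\in\mathcal G$. The variable $V_j(Z)$ is binomial with mean $j\lambda$, where
$$\lambda=\prod_{a=0}^{w-1}\frac{2(|Z|-a)}{w^2-a}.$$
Each factor lies between $1+(\zeta-2)/w$ and $1+\zeta/w$. We have $(|\zeta|+2)/w\le1/2$, and $1-t\ge e^{-2t}$ for $0\le t\le1/2$. Hence $1/\Lambda\le\lambda\le\Lambda$, where $\Lambda=e^{2|\zeta|+4}$.
3. Let $j_0$ be the least $j$ with $V_j(Z)\ge1$. Then $f(Z)\ge-j_0^2$ and $\Pr[j_0>j]\le e^{-j/\Lambda}$. So the negative part of $f(Z)$ has second moment $O(\Lambda^4)$.
4. We have $\mathbb E\,e^{V_j(Z)}\le e^{(e-1)j\lambda}\le e^{2j\Lambda}$. Therefore
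$$\mathbb E\,e^{f(Z)}\le\sum_{j\ge1}e^{2j\Lambda-j^2}=e^{\Lambda^2}\sum_{j\ge1}e^{-(j-\Lambda)^2}\le3e^{\Lambda^2}.$$
Thus $\Pr[f(Z)\ge\Lambda^2+t]\le3e^{-t}$, and the positive part of $f(Z)$ also has second moment $O(\Lambda^4)$.
5. For random $Z\subseteq B$ and real $s$, we have $\mathbb E\,e^{s\zeta}=\cosh(s/w)^{w^2}\le e^{s^2/2}$. So the average of $\Lambda^4$ over $\mathcal G$ is bounded by an absolute constant. By steps 3 and 4, some outcome of the sequence $(W_t)$ satisfies (ii). ∎

We now use one such function per scale, and fix only their total. This single condition forces nested members to share all their cores. The core of each block then absorbs the variation in size of the preceding block.

**Proposition 3.2.8 (Acyclic Lower Bound).** Some family of density $\Omega(1/\sqrt{\log n})$ has a derivation scheme.

*Proof.* Assume $n$ is large. Put $w_i=2^{i+2}$, and take $r$ maximal with $\sum_{i=1}^rw_i^2\le n$. Then $r=\Theta(\log n)$ and $n<6w_r^2$. Divide $L$ into consecutive intervals
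$$B_*,\ B_r,\ B_{r-1},\ \dots,\ B_1$$
in this order, where $|B_i|=w_i^2$ and $B_*$ holds the remaining atoms. Let $\mathcal G_i,f_i,K_i$ be given by Lemma 3.2.7 for $B_i$.

Set $t_1=1$, and $t_i=w_{i-1}$ for $i\ge2$. For $S\subseteq L$, put $Z_i=S\cap B_i$ and divide with remainder:
$$|Z_i|-w_i^2/2=t_iy_i+s_i,\qquad y_i\in\mathbb Z,\quad0\le s_i<t_i.$$
Note that $s_1=0$. Call $S$ **good** if $Z_i\in\mathcal G_i$ for all $i$. For good $S$, define
$$\Phi(S)=\sum_{i=1}^r\big(f_i(Z_i)+y_i\big),\qquad N(S)=|S|-\sum_{i=1}^rs_i=|S\cap B_*|+\sum_{i=1}^r\Big(\frac{w_i^2}2+t_iy_i\Big).$$

1. A random $S$ is good with probability at least $1-\sum_i4^{-i}\ge2/3$. Conditioned on this event, the $Z_i$ are independent and uniform on the $\mathcal G_i$. Each $f_i(Z_i)$ has bounded second moment by (ii). So does each $y_i$, because $w_i/t_i\le8$. Hence $\Phi$ has conditional variance $O(r)$. By Chebyshev's inequality, with probability at least $1/2$ the set $S$ is good and $\Phi(S)$ lies in a fixed set of $O(\sqrt r)$ integers.
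2. With probability at least $3/4$, we have $\big||S|-n/2\big|\le\sqrt n<3w_r$. Also $\sum_is_i<w_r$. On this event, $\lfloor N(S)/w_r\rfloor$ takes at most nine values.
3. Both events hold with probability at least $1/4$. By the pigeonhole principle, there are integers $\theta$ and $k$ such that
$$\mathcal F=\{S\text{ good}:\ \Phi(S)=\theta,\ \ 0\le N(S)-k<w_r\}$$
has density $\Omega(1/\sqrt r)$.
4. For $S\in\mathcal F$, put $e_r(S)=N(S)-k$, and $e_i(S)=s_{i+1}$ for $i<r$. Then $0\le e_i(S)<w_i$ for every $i$. Let $D(S)$ consist of the first $e_i(S)$ atoms of $K_i(Z_i)$, for all $i$. Its size is $N(S)-k+\sum_is_i=|S|-k$. This proves (A1).
5. Let $T\subseteq S$ be in $\mathcal F$. Every $f_i$ and every $y_i$ is monotone, and $\Phi(T)=\Phi(S)$. So each takes the same value on $T$ and $S$. By (i), the two sets have the same core in every block.
6. Suppose further that $x\in D(S)\cap B_i$ and $T_{<x}=S_{<x}$. Then $T$ and $S$ agree on all blocks before $B_i$.
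   - Case $i<r$: the number $e_i$ depends only on the block $B_{i+1}$.
   - Case $i=r$: the number $e_r$ depends only on the block $B_*$ and on $y_1,\dots,y_r$.

   In both cases $e_i(T)=e_i(S)$. By step 5, $x\in D(T)$. This proves (A2). ∎

### 3.3 Head-Cycle-Free Programs

When cycles are allowed, different answer sets can derive their atoms in different orders. The characterization becomes simpler.

**Definition 3.3.1 (Key).** A **key** of $S\in\mathcal F$ is a set $H\subseteq S$ such that no $T\in\mathcal F$ satisfies $H\subseteq T\subsetneq S$.

**Theorem 3.3.2 (Families of Head-Cycle-Free Programs).** The following are equivalent:

- **(a)** a head-cycle-free program represents $\mathcal F$;
- **(b)** for some $k$, every member of $\mathcal F$ has a key with exactly $k$ atoms;
- **(c)** a nondisjunctive program represents $\mathcal F$.

*Proof.* Clearly (c) implies (a). Assume (a), with program $\Pi$. Let $S\in\mathcal F$ have an abductive support $R$. Its size $k$ does not depend on $S$. Let $H$ contain the atoms of $S$ that are heads of rules in $R$.

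1. Suppose $T\in\mathcal F$ and $H\subseteq T\subsetneq S$. Since $T$ satisfies $\Pi^{reg}$ and $T\subseteq S$, it satisfies the reduct of $\Pi^{reg}$ wrt $S$. If a rule in the reduct of $\alpha(R)$ wrt $S$ fires wrt $T$, it also fires wrt $S$, so its head lies in $H\subseteq T$. Thus $T$ satisfies the reduct of $\Pi_R$ wrt $S$, a contradiction. So $H$ is a key, and $|H|\le k$.
2. Apply Remark 2.3.1(2) to $\Pi_R$, choosing one rule for each atom of $S$. Let $R'\subseteq R$ contain the cr-rules whose applications were chosen. By the same remark, $S$ is an answer set of $\Pi_{R'}$. Hence $k\le|R'|\le|S|$.
3. Enlarge $H$ within $S$ to size $k$. It remains a key, which proves (b).

Assume (b), with keys $H(S)$. Form the program
$$x\stackrel{+}{\leftarrow}\quad(x\in L),\qquad\qquad x\leftarrow H(S),\ \operatorname{not}(L\setminus S)\quad(S\in\mathcal F,\ x\in S\setminus H(S)).$$
Fix $T\in\mathcal F$, and apply the cr-rules with heads in a set $A$. The reduct wrt $T$ keeps the regular rules with $S\supseteq T$. If $S\ne T$, then $H(S)\not\subseteq T$, so every subset of $T$ satisfies the rules for $S$. Thus $X\subseteq T$ satisfies the reduct iff $A\subseteq X$ and either $H(T)\not\subseteq X$ or $X=T$. Consequently, $T$ is an answer set iff $H(T)\subseteq A\subseteq T$. Its cost is $k$, and Lemma 3.1.1 gives (c). ∎

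For instance, no head-cycle-free program represents $\{\{a\},\{b\},\{a,b\}\}$. The only key of $\{a,b\}$ has two atoms, and $\{a\}$ has no key that large.

The next bound is a directed analogue of the bound of Meshulam (1992) for irredundant families of subcubes.

**Proposition 3.3.3 (Head-Cycle-Free Upper Bound).** If every member of $\mathcal F$ has a key of size $k$, then $2^L\setminus\mathcal F$ has density $\Omega(\sqrt{\log n/n})$.

*Proof.* Call this density $\varepsilon$. Deleting from a member any one atom outside its key gives a nonmember. Counting these deletions, we get
$$\sum_{S\in\mathcal F}(|S|-k)\le\sum_{T\notin\mathcal F}(n-|T|).$$
Add $\sum_{T\notin\mathcal F}(|T|-k)$ to both sides and divide by $2^n$. This yields $n/2-k\le\varepsilon(n-k)\le\varepsilon n$.

1. If $k\le n/2-\frac14\sqrt{n\ln n}$, then $\varepsilon\ge\frac14\sqrt{\ln n/n}$.
2. Otherwise, use the fact that no set with fewer than $k$ atoms is a member. Remark 2.3.2(2) gives $\varepsilon\ge n^{-1/8+o(1)}$. ∎

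The matching construction has two ingredients. The first adapts the random construction of Ellis (2011, Theorem 12) so that it uses deletions only.

**Lemma 3.3.4 (Sets Isolated under Deletion).** Let $|B|=8j$ with $j\ge1$. There is a family $\mathcal G\subseteq2^B$ of density $1/16$ with the following property. Each $Z\in\mathcal G$ has a subset $Q(Z)$ of size at least $j$ such that $Z\setminus Q'\notin\mathcal G$ for all nonempty $Q'\subseteq Q(Z)$.

*Proof.* Let $V=\binom{8j}{2j}$. Make each subset of $B$ a codeword independently with probability $1/V$. The distance between two sets is the size of their symmetric difference. Put $Z$ in $\mathcal G_0$ if its nearest codewords are at distance exactly $2j$, and one of them, $W$, has $|Z\setminus W|\ge j$. Set $Q(Z)=Z\setminus W$. Deleting a nonempty part of $Q(Z)$ moves $Z$ closer to $W$, and hence out of $\mathcal G_0$.

Fix $Z$ with $|Z|\ge4j$.

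1. For $1\le i\le2j$, we have $\binom{8j}{i-1}\le\frac13\binom{8j}i$. So at most $V/2$ sets are at distance less than $2j$ from $Z$. With probability at least $1/2$, none is a codeword.
2. Fix $4j$ atoms of $Z$. By symmetry, at least half of the $2j$-element subsets of $B$ contain $j$ or more of them. So at least $V/2$ sets $W$ at distance $2j$ have $|Z\setminus W|\ge j$. Independently of step 1, one of these is a codeword with probability at least $1-e^{-1/2}>1/3$.

At least half of all sets have $|Z|\ge4j$. So some outcome gives $\mathcal G_0$ density at least $1/12$. Take a subfamily of density $1/16$. ∎

The second ingredient is a version, for a biased distribution, of the asymmetric covering codes of Cooper et al. (2002).

**Lemma 3.3.5 (Covering by One Deletion).** Let $m\ge64$. Let $\pi\subseteq\{1,\dots,m\}$ contain each element independently with probability $1/16$. There is a family $\mathcal A$ such that $\Pr[\pi\in\mathcal A]\le256/m$, and every $\pi\notin\mathcal A$ has an element $i$ with $\pi\setminus\{i\}\in\mathcal A$.

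*Proof.* Let $2^a\le m<2^{a+1}$. Choose disjoint groups $G_1,\dots,G_{a-5}\subseteq\{1,\dots,m\}$ with $|G_t|=2^{a-t}$. Form $\mathcal C_t$ by selecting each subset of $G_t$ independently with probability $\eta_t=32/|G_t|$.

Say that group $t$ **fails** for $\pi$ if $\mathcal C_t$ contains neither $\pi\cap G_t$ nor any set obtained from it by one deletion. The last group never fails, since its $\eta_t$ is $1$. Put $\pi$ in $\mathcal A$ if its first nonfailing group $t$ has $\pi\cap G_t\in\mathcal C_t$. If $\pi\notin\mathcal A$, a suitable deletion in that group gives a member of $\mathcal A$.

Under the joint choice of $\pi$ and the $\mathcal C_t$, the groups are independent. Group $t$ fails with probability at most
$$\mathbb E(1-\eta_t)^{|\pi\cap G_t|}=(1-\eta_t/16)^{|G_t|}\le e^{-2}<1/4.$$
So the joint probability that $\pi\in\mathcal A$ is at most $\sum_t4^{1-t}\eta_t\le128\cdot2^{-a}\le256/m$. Some choice of the $\mathcal C_t$ does at least as well. ∎

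We apply this code to the pattern of blocks that lie in $\mathcal G$. A similar use of a covering code appears in a hat-guessing strategy of Alon (2008).

**Proposition 3.3.6 (Head-Cycle-Free Lower Bound).** There are an integer $k$ and a family of density $1-O(\sqrt{\log n/n})$ in which every member has a key of size $k$.

*Proof.* Assume $n$ is large. Put $j=2\lceil\sqrt{n\ln n}\rceil$, $k=\lfloor n/2\rfloor-j/2$ and $m=\lfloor n/(8j)\rfloor$. Choose disjoint blocks $B_1,\dots,B_m\subseteq L$ of size $8j$, with families $\mathcal G_i$ from Lemma 3.3.4. Let $\pi(S)=\{i:S\cap B_i\in\mathcal G_i\}$, take $\mathcal A$ from Lemma 3.3.5, and define
$$\mathcal F=\{S:\ k\le|S|\le k+j,\ \ \pi(S)\notin\mathcal A\}.$$

1. For random $S$, the pattern $\pi(S)$ has the distribution in Lemma 3.3.5. The size condition fails with probability $O(1/n)$, by Remark 2.3.2(3). So the nonmembers have density at most $256/m+O(1/n)=O(\sqrt{\log n/n})$.
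2. Let $S\in\mathcal F$. Choose $i\in\pi(S)$ with $\pi(S)\setminus\{i\}\in\mathcal A$. Obtain $H$ from $S$ by deleting $|S|-k$ atoms of $Q(S\cap B_i)$. If $H\subseteq T\subsetneq S$, then $\pi(T)=\pi(S)\setminus\{i\}$, so $T\notin\mathcal F$. Thus $H$ is a key of size $k$. ∎

The programs constructed so far are large. Superpolynomial size is in fact necessary to reach these densities.

**Proposition 3.3.7 (Number of Rules).** If a head-cycle-free program with $s\ge1$ regular rules represents a family of density $\rho$, then $\rho^2\sqrt n\le4\log_2s+10$.

*Proof.* Assume $\rho>0$, and let $k$ be the size of the abductive supports. We count the pairs $(S,x)$ where $S$ is an answer set, $x\in S$, and $S\setminus\{x\}$ violates a regular rule.

1. By Remark 2.3.1(2), each answer set $S$ is in at least $|S|-k$ pairs. We have $|S|\ge k$ by the proof of Theorem 3.3.2. The sets of any one size have density at most $1/\sqrt n$. So at least half of the answer sets have $|S|-k\ge\rho\sqrt n/2-1$.
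2. Define the width of a rule as the number of atoms of $L$ in its head or negative body. Let $\omega(T)$ be the least width of a regular rule violated by $T$, or $0$ if there is none. At most $\omega(T)$ pairs have $S\setminus\{x\}=T$. A random $T$ violates a rule of width $t$ with probability at most $2^{-t}$. Hence $\mathbb E\,\omega\le\sum_{t\ge1}\min(1,s2^{-t})\le\log_2s+2$.

Together these give $\frac\rho2(\rho\sqrt n/2-1)\le\log_2s+2$, which implies the claim. ∎

### 3.4 Programs with Head-Cycles

Step 2 in the proof of Theorem 3.3.2 showed that one cr-rule per atom is enough. With head-cycles, this is no longer so.

**Example 3.4.1 (Two CR-Rules for One Atom).** Consider the program
$$a\text{ or }b\leftarrow.\qquad a\leftarrow c.\qquad b\leftarrow c.\qquad c\stackrel{+}{\leftarrow}a.\qquad c\stackrel{+}{\leftarrow}b.$$
The context $\{a,b,c\}$ has cost $2$. If either cr-rule is omitted, then $\{a\}$ or $\{b\}$ satisfies the remaining rules.

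We use this freedom to give all sufficiently large sets one common cost, far greater than $n$.

**Theorem 3.4.2 (Families of Large Sets).** Fix $0<\delta<1$. For all sufficiently large $n$, every family $\mathcal F\subseteq2^L$ whose members each have at least $\delta n$ atoms is represented by a CR-Prolog program.

*Proof.* Call a subset of $L$ **large** if it has at least $\delta n$ atoms. By Lemma 3.1.1, it suffices to give all large sets the same finite cost. Fix an integer $g\ge8$ such that $\Gamma=\binom g6\ge4g/\delta+2$.

1. *Random choices.* For each 6-element set $B\subseteq L$, choose $y(B)$ uniformly from the atoms of $L$ and $n$ dummy symbols. For each $g$-element set $X\subseteq L$, choose $\tau(X)$ uniformly from $[0,1]$. All choices are independent.

   Call a $g$-element set $X\subseteq T$ **exposed** in $T$ if no 6-element $B\subseteq X$ has $y(B)\in T\setminus X$. Let $N_\theta(T)$ count the sets $X$ exposed in $T$ with $\tau(X)\le\theta$. If $|T|=\ell\ge g$ and $0\le\theta\le1$, then
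$$\mathbb E\,N_\theta(T)=\theta\mu(\ell),\qquad\text{where }\mu(\ell)=\binom\ell g\Big(1-\frac{\ell-g}{2n}\Big)^{\Gamma}.$$

2. *Thresholds.* For large $n$ and $\delta n\le\ell\le n$,
$$\frac{\mu(\ell)}{\mu(\ell-1)}\le\exp\Big(\frac g{\ell-g}-\frac\Gamma{2n}\Big)\le e^{-1/n}.$$
Also $\mu(n)=\Theta(n^g)$. Put $k=\lfloor\mu(n)/2\rfloor$ and $\Delta=n^{g-2}$. For integers $\ell$ with $\delta n-1\le\ell\le n$, put $\theta_\ell=(k+\Delta)/\mu(\ell)$. These thresholds increase with $\ell$ and are at most $1$.

3. *A good outcome.* We fix an outcome in which the values of $\tau$ are distinct and:
   - **(P1)** for every large $X$ and every $x\in L$, some $B\subseteq X$ has $y(B)=x$;
   - **(P2)** $|N_\theta(T)-\theta\mu(\ell)|\le\Delta$ for every large $T$, where $\ell=|T|$ and $\theta\in\{\theta_{\ell-1},\theta_\ell\}$.

   Such an outcome exists. Each instance of (P1) fails with probability $e^{-\Omega(n^5)}$. Changing one $y(B)$ changes $N_\theta(T)$ by at most $n^{g-6}$, and changing one $\tau(X)$ changes it by at most $1$. The sum of the squares of these bounds is at most $2n^{2g-6}$. By Remark 2.3.2(3), each instance of (P2) fails with probability at most $2e^{-n^2}$. There are only $O(n2^n)$ instances in all.

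4. *The cr-rules.* Take a **short rule** $y(B)\stackrel{+}{\leftarrow}B$ whenever $y(B)\in L$. Take a **long rule** $x\stackrel{+}{\leftarrow}X$ for every $g$-element $X\subseteq L$ and every $x\in L\setminus X$.

   For $X\subsetneq T$, say that a cr-rule **separates** $X$ from $T$ if its body lies in $X$ and its head lies in $T\setminus X$. For large $T$, let $\mathcal M_\theta(T)$ consist of the large proper subsets of $T$ and the $g$-element sets $X\subseteq T$ with $\tau(X)\le\theta$. Let $c_\theta(T)$ be the least size of a set of cr-rules that separates every member of $\mathcal M_\theta(T)$ from $T$. Then
$$N_\theta(T)\le c_\theta(T)\le N_\theta(T)+n^6.$$
For the left inequality, an exposed set $X$ can be separated only by a long rule with body $X$. For the right one, take one such rule for each exposed set in $\mathcal M_\theta(T)$, together with all short rules. The short rules separate the unexposed $g$-element sets by definition, and the large proper subsets by (P1).

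5. *Equalizing.* Let $T$ be large, with $|T|=\ell$. By (P2) and step 4, $c_{\theta_\ell}(T)\ge k$. Since $k(1-e^{-1/n})=\Theta(n^{g-1})$ and $n^6\le\Delta$, we also have
$$c_{\theta_{\ell-1}}(T)\le(k+\Delta)e^{-1/n}+\Delta+n^6<k.$$
As $\theta$ grows, $\mathcal M_\theta(T)$ gains one set at a time, and each new set raises $c_\theta(T)$ by $0$ or $1$. So some $\theta(T)\in(\theta_{\ell-1},\theta_\ell]$ has $c_{\theta(T)}(T)=k$. Put $\mathcal M(T)=\mathcal M_{\theta(T)}(T)$. For large sets $T\subsetneq S$, we have $\theta(T)<\theta(S)$, and hence
$$\mathcal M(T)\cup\{T\}\subseteq\mathcal M(S).\tag{1}$$

6. *The regular rules.* For each large $S$ and each $X\subsetneq S$ with $X\notin\mathcal M(S)$, take the rule
$$\operatorname{or}(S\setminus X)\leftarrow X,\ \operatorname{not}(L\setminus S).$$
Rules of this shape are a standard way to prescribe the models of reducts; see Eiter et al. (2005).

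   Let $T$ be large. The reduct wrt $T$ keeps the rules with $S\supseteq T$. A subset of $T$ violates the reduced rule for $(S,X)$ iff it equals $X$. By (1), the subsets of $T$ that satisfy the reduct of $\Pi^{reg}$ are exactly $T$ and the members of $\mathcal M(T)$.

7. *The cost.* By step 6, a large $T$ is an answer set of $\Pi_R$ iff $T$ satisfies $\alpha(R)$ and every $X\in\mathcal M(T)$ violates some rule of $\alpha(R)$. A rule satisfied by $T$ and violated by $X$ separates $X$ from $T$. So $|R|\ge k$. Conversely, a smallest separating set has $k$ rules, all with heads in $T$, so it meets both conditions. Hence $T$ has cost $k$. ∎

### 3.5 Maximum Number of Answer Sets

We can now collect the bounds.

**Theorem 3.5.1 (Sperner-Type Bounds for CR-Prolog).** Consider finite ground CR-Prolog programs with cardinality-minimal abductive supports whose answer sets are subsets of a given set of $n$ atoms. As $n\to\infty$, the maximum number of answer sets is:

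1. $\Theta\big(2^n/\sqrt{\log n}\big)$ among acyclic programs;
2. $\big(1-\Theta(\sqrt{\log n/n})\big)2^n$ among head-cycle-free programs, and also among nondisjunctive programs;
3. at least $2^n-2^{o(n)}$ among all programs.

*Proof.*

1. Combine Theorem 3.2.2 with Propositions 3.2.6 and 3.2.8.
2. Combine Theorem 3.3.2 with Propositions 3.3.3 and 3.3.6.
3. For fixed $0<\delta<1/2$, apply Theorem 3.4.2 to the family of all sets with at least $\delta n$ atoms. It omits at most $(e/\delta)^{\delta n}$ sets, and $\delta\log(e/\delta)\to0$ as $\delta\to0$. ∎

**Corollary 3.5.2 (Strict Hierarchy).** For all sufficiently large $n$, each class in the following list represents strictly more families over $L$ than the one before it: acyclic cr-independent programs, acyclic programs, head-cycle-free programs, all programs. Moreover, there is a consistent acyclic program in which all but an $O(\sqrt{\log n/n})$ fraction of the answer sets properly contain another answer set.

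*Proof.* The classes are nested. The first represents only antichains (Phan 2018), which have $O(2^n/\sqrt n)$ members by Sperner's theorem. By Theorem 3.5.1, the four maxima are distinct. Finally, take an acyclic program with the maximum number of answer sets. Its inclusion-minimal answer sets form an antichain, so they number $O(2^n/\sqrt n)$ out of $\Theta(2^n/\sqrt{\log n})$. ∎

## 4 Conclusion

We have characterized the families of answer sets of acyclic and head-cycle-free CR-Prolog programs. Acyclicity by itself preserves a weak form of Sperner's theorem, with $\sqrt{\log n}$ in place of $\sqrt n$. Head-cycle-freedom forces only a vanishing fraction of the subsets to be omitted. With head-cycles, sets containing a fixed positive fraction of the atoms are subject to no restriction at all once $n$ is large.

Three questions remain. We have no exact characterization for programs with head-cycles, and we do not know how far the threshold $\delta n$ in Theorem 3.4.2 can be lowered. The leading constants in the first two parts of Theorem 3.5.1 are undetermined. Finally, Proposition 3.3.7 shows that head-cycle-free programs of polynomial size have far fewer answer sets than the extremal ones, but we do not know their true maximum.
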